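\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}[1]{\boldsymbol{A}^{(#1)}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Tensor Peeling: Optimal Nonadaptive Sampling for\\ Low CP-Rank Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the nonadaptive sample complexity of the tensor completion problem studied by Haselby, Iwen, Karnik, and Wang. For an order-$d$, CP-rank $r$ tensor with side length $n$ and coherence $\mu_0$, their algorithm uses $O(\mu_0^2r^2dn\log n+s\mu_0rn\log^2n)$ samples, where $s$ is the number of densely sampled slices. Under weaker assumptions, we give a polynomial time algorithm which succeeds with probability $1-\delta$ from $O(\mu_0^2r^2n(d+\log(r/\delta)))$ samples. We prove that this is optimal up to an absolute constant, and we extend both bounds to factor matrices with zeros. We also give an adaptive algorithm which needs only one factor matrix of full column rank and no Kruskal rank condition. When the other factors have no zeros, its sample complexity is linear in $n$ and $d$ and is optimal up to a factor of $\log(r/\delta)$. On this class, nonadaptive methods need $\Omega(n^{\min\{d-1,\lfloor\log_2r\rfloor\}})$ samples.
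\end{abstract}

\section{Introduction}

Suppose we may choose which entries of a tensor $\T\in\R^{n_1\times\cdots\times n_d}$ to observe, and must then recover all the others. If $\T$ is a sum of a few rank one tensors, a number of entries roughly linear in the side lengths can suffice. We ask exactly how many are needed when all locations are chosen in advance (nonadaptive sampling), and which assumptions can be dropped when locations may depend on earlier observations (adaptive sampling).

\subsection{Notation and Preliminaries}

Throughout, $d\ge3$, $r\ge2$, $n_k\ge 2$, $0<\delta\le1/2$, and
\[\T=\sum_{\ell=1}^r a^{(1)}_\ell\circ\cdots\circ a^{(d)}_\ell\]
with all vectors nonzero. The factor matrix $\A{k}\in\R^{n_k\times r}$ has columns $a^{(k)}_\ell$ and column space $U_k$. A matrix has Kruskal rank $\ge2$ if any two of its columns are linearly independent. The coherence of an $r$-dimensional subspace $U\subseteq\R^n$ is $\mu(U)=\frac nr\max_i\|\mathrm{proj}_Ue_i\|_2^2$, and $\mu(\A{k})=\mu(U_k)$. Given a coherence bound $\mu_0$, we abbreviate
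\[\kappa=\mu_0^2r^2,\qquad \lambda=\log(r/\delta),\qquad \eta=\delta/4,\qquad n_+=\sum_{k\ge3}n_k,\qquad \bar n=\max_{k\ge3}n_k.\]

A \emph{word} is a tuple $w=(w_3,\dots,w_d)\in[n_3]\times\cdots\times[n_d]$. It indexes the slice
\[\T_w=\T_{:,:,w}=\A{1}\diag(\chi(w))(\A{2})^T,\qquad \chi_\ell(w)=\prod_{k\ge3}\A{k}_{w_k,\ell}.\]
Each slice lies in $U_1\otimes U_2$, the space of matrices with columns in $U_1$ and rows in $U_2$. We write $\one$ for an all-ones word or vector, and $*$ for the entrywise product. The word $w(S,j)$ equals $j$ in each mode $k\in S$ with $n_k\ge j$, and equals $1$ elsewhere. A \emph{batch} is a list of independent uniform positions in $[n_1]\times[n_2]$. It is \emph{determining} if no nonzero matrix in $U_1\otimes U_2$ vanishes on it.

Samples are noiseless, and the parameters in each theorem are known to the algorithm. Running times refer to exact real arithmetic, with random draws, eigendecompositions, $\log$ and $\exp$ as primitives.

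\subsection{Prior Results}

\subsubsection{Low-Rank Matrix Completion}
Chen \cite{chen} proved that $O(\mu_0rn\log^2n)$ uniform samples complete an incoherent $n\times n$ matrix of rank $r$. Recent work obtains the optimal order $\mu_0rn\log n$ \cite{hariri,yan}. With adaptive sampling, $O(\mu_0rn\lambda)$ entries suffice, and only the column space must be incoherent \cite{bz}.

\subsubsection{Low CP-Rank Tensor Completion}
The closest work is the Tensor Deli of Haselby, Iwen, Karnik, and Wang \cite{deli}, which extends \cite{sandwich}. It assumes that $\A{1}$ and $\A{2}$ have rank $r$ and that
\begin{equation}\label{eq:K}
\text{any $s$ rows of $\A{3}$ form a matrix of Kruskal rank $\ge2$.}\tag{K$_s$}
\end{equation}
Let all sides equal $n$, and let $\A{3},\dots,\A{d}$ have no zeros. If $\mu(\A{1})\le\mu_0$, their adaptive algorithm uses $O(s\mu_0rn\lambda+dnr)$ samples \cite[Theorem 3]{deli}. If also $\mu(\A{2})\le\mu_0$, their nonadaptive algorithm uses
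\begin{equation}\label{eq:old}
O(\mu_0^2r^2dn\log n+s\mu_0rn\log^2n)
\end{equation}
samples \cite[Theorem 4]{deli}. Substituting \cite{hariri,yan} for \cite{chen} would improve only the second term.

Other near-linear guarantees use different assumptions. Shah, Rao, and Tang \cite{srt} need $O(dnr\log^2n)$ entries at fixed coherence, but require every factor matrix to have rank $r$ and the sampled slices in several directions to be nondegenerate. Cross sampling \cite{zhang} treats Tucker rank, and \cite{sofi} completes tensor trains from whole fibers. Wedge sampling \cite{wedge} avoids \eqref{eq:K} and tolerates noise, with bounds that depend on a condition number. Its exact recovery result is for symmetric order-$3$ tensors. The adaptive bound of \cite{ks} is exponential in $d$.

A rank one tensor without zeros can be completed by solving linear systems for its signs and logarithms \cite{gl} (see also \cite{sz}). The bound in \cite{gl} is $O((dn)^2\log n)$ uniform samples. We use this method, and Lemma~\ref{lem:random} sharpens the bound to $O(n(d+\log n))$.

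\subsubsection{Jennrich's Algorithm}
We need a version of Jennrich's algorithm \cite{leurgans} that permits repeated eigenvalues. Partition $[r]$ into classes $C_1,\dots,C_p$, placing $\ell$ and $\ell'$ together when $\chi_\ell$ and $\chi_{\ell'}$ are proportional. Writing $\chi_\ell=c_\ell\psi_g$ for $\ell\in C_g$ gives
\begin{equation}\label{eq:group}
\T_w=\sum_{g=1}^p\psi_g(w)M_g,\qquad M_g=\sum_{\ell\in C_g}c_\ell\, a^{(1)}_\ell(a^{(2)}_\ell)^T.
\end{equation}
Given the slices indexed by a set $E$ of words, form $X_u=\sum_{w\in E}u_w\T_w$ and $X_v=\sum_{w\in E}v_w\T_w$ with independent standard Gaussian coefficients. Return $\Pi X_v$ for each spectral projector $\Pi$ of $X_uX_v^\dagger$ with nonzero eigenvalue. Call $E$ \emph{separating} if restriction to $E$ is injective on $\spn(\chi_\ell,\chi_{\ell'})$ for all $\ell,\ell'$. If $E$ is separating and $\A{1},\A{2}$ have rank $r$, the output is $M_1,\dots,M_p$ up to order and scaling (Lemma~\ref{lem:jennrich}). We absorb the scalings into the $\psi_g$.

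\subsection{Main Contributions}

Our nonadaptive algorithm replaces \eqref{eq:old} by
\[O\big(\mu_0^2r^2n\,(d+\log(r/\delta))\big).\]
The order and the logarithm now add instead of multiplying, $\log n$ is gone, and there is no dependence on $s$. A lower bound matches this in $n,d,r,\mu_0$ and $\delta$ simultaneously. In particular, the factor $\mu_0^2r^2$ is unavoidable under the assumptions of \cite{deli}. The method is to recover the components one at a time from slices that are sampled too sparsely to be completed individually.

Our adaptive algorithm drops both \eqref{eq:K} and the rank condition on $\A{2}$. It thus applies when Jennrich's algorithm does not, for example when $n_2,\dots,n_d$ are all smaller than $r$.

Section~\ref{sec:three} explains the approach, starting from order $3$. Section~\ref{sec:main} states the results when modes $3,\dots,d$ have no zeros. Section~\ref{sec:general} allows zeros and removes the Kruskal rank condition from the nonadaptive result. Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

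\section{Order-3 Tensors}\label{sec:three}

Let $d=3$, let $\A{1}$ and $\A{2}$ be incoherent of rank $r$, and let $\A{3}$ have no zeros. A simple variant of cross sampling already attains the optimal rate:
\begin{enumerate}
\item Read $O(\mu_0r\lambda)$ random columns and rows of one slice to learn $U_1$ and $U_2$.
\item Sample every slice on the same batch of size $O(\kappa\lambda)$.
\item Complete each slice by solving a linear system in $U_1\otimes U_2$.
\end{enumerate}
Sharing the batch avoids a union bound over slices, and this removes $\log n$.

Doing this for each mode of an order-$d$ tensor costs $\kappa dn\lambda$ samples. The factor $\lambda$ is a coupon collector cost, since each of the $r$ components may occupy only a $1/\kappa$ fraction of a slice. To pay it once rather than $d$ times, we sample most slices on batches of size $\lceil2\kappa\rceil$. We show that the components have an ordering with the following property: once the earlier components are known, such a batch reveals the coefficient $\psi_g(w)$ of the next one with probability at least $1/2$. We therefore see the rank one tensor $\psi_g$ with random erasures. By varying many coordinates of $w$ at once, we make these erasures correctable. This is analogous to multistage decoding of multilevel codes \cite{imai}.

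\section{Main Results}\label{sec:main}

The decoder uses two tests. For $g\in R\subseteq[p]$, a batch $\Lambda$ \emph{isolates $g$ in $R$} if
\[M_g|_\Lambda\notin\spn\{M_h|_\Lambda:h\in R\setminus\{g\}\}.\]
If this holds and $\psi_h$ is known for all $h\notin R$, then by \eqref{eq:group} the samples $\T_w|_\Lambda$ determine $\psi_g(w)$.

Next, let $\iota(w)\in\{0,1\}^{n_+}$ be the concatenation of $e_{w_3},\dots,e_{w_d}$. Suppose a rank one tensor $\psi$ is known on a set $E$ of words. Put $E^*=\{w\in E:\psi(w)\ne0\}$ and $\widehat Q_k=\{w_k:w\in E^*\}$. We say $E$ \emph{certifies} $\psi$ if
\begin{itemize}
\item[(C1)] $E^*\neq\emptyset$, and $\iota(E^*)$ has rank $1+\sum_k(|\widehat Q_k|-1)$ over $\F_2$;
\item[(C2)] for each $k\ge3$ and $j\in[n_k]$, some $w\in E$ has $w_k=j$ and $w_{k'}\in\widehat Q_{k'}$ for all $k'\ne k$.
\end{itemize}
Both conditions can be checked from the known values. When they hold, the factors of $\psi$ can be computed (Lemma~\ref{lem:rankone}).

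\begin{algorithm}[H]
\caption{Peeling}\label{alg:peel}
\textbf{Inputs:} $M_1,\dots,M_p$, and pairs $(w,\Lambda)$ with the samples $\T_w|_\Lambda$.
\begin{algorithmic}[1]
\State $R=[p]$
\While{$R\ne\emptyset$}
\State For each $g\in R$, compute $\psi_g$ on the set $E_g$ of words having a batch that isolates $g$ in $R$.
\State Find $g\in R$ such that $E_g$ certifies $\psi_g$. If there is none, report failure.
\State Compute the factors of $\psi_g$ and remove $g$ from $R$.
\EndWhile
\State \Return the factors of each $\psi_g$ and a rank factorization of each $M_g$.
\end{algorithmic}
\end{algorithm}

We can now give the nonadaptive algorithm and its guarantee.

\begin{algorithm}[H]
\caption{Nonadaptive completion with no zeros in $\A{3},\dots,\A{d}$}\label{alg:main}
\begin{algorithmic}[1]
\State Sample $\lceil\mu_0r\log(r/\eta)\rceil$ independent uniform columns of $\T_\one$, and as many rows.
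\State Draw one batch $\Lambda_0$ of size $\lceil\kappa\log(r^2/\eta)\rceil$. Sample $\T_{(j,1,\dots,1)}$ on $\Lambda_0$ for all $j\in[n_3]$.
\State For $2\le j\le\bar n$, put $D_j=\{k\ge3:n_k\ge j\}$ and $L_j=\lceil6|D_j|+4\log(r/\eta)\rceil$.
\State For $t\le L_2$, independently draw a uniform subset $S_t\subseteq\{3,\dots,d\}$ and a batch $\Lambda_t$ of size $\lceil2\kappa\rceil$.
\State For $2\le j\le\bar n$ and $1\le t\le L_j$, sample $\T_{w(S_t,j)}$ on $\Lambda_t$.
\State Take $U_1,U_2$ to be the spans of the columns and rows from line 1. Complete the slices from line 2.
\State Apply Jennrich's algorithm to these slices, and then Algorithm~\ref{alg:peel} to the samples from lines 2 and 5.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume that
\begin{itemize}
\item[(a)] $\mu(\A{1}),\mu(\A{2})\le\mu_0$;
\item[(b)] $\A{1}$ and $\A{2}$ have rank $r$;
\item[(c)] $\A{3}$ has Kruskal rank $\ge2$;
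\item[(d)] all entries of $\A{3},\dots,\A{d}$ are nonzero.
\end{itemize}
Then Algorithm~\ref{alg:main} returns an $r$-term CP-decomposition of $\T$ with probability at least $1-\delta$. It is nonadaptive, runs in polynomial time, and uses
\[O\Big(\mu_0r(n_1+n_2)\log(r/\delta)+\mu_0^2r^2\big(n_++\bar n\log(r/\delta)\big)\Big)\]
samples. For equal sides, this is $O(\mu_0^2r^2n(d+\log(r/\delta)))$.
\end{theorem}

Assumption (c) is \eqref{eq:K} with $s=n_3$, its weakest case, so the theorem covers every tensor in \cite[Theorem 4]{deli}. Removing $s$ can save a polynomial factor. If $\A{3}$ has entries $\pm1$, then any two of its columns are parallel on at least half of the rows. Hence $s>n/2$, and \eqref{eq:old} is at least quadratic in $n$, while our bound remains linear.

With adaptive sampling, one factor matrix of rank $r$ is enough.

\begin{theorem}\label{thm:adapt}
Assume that
\begin{itemize}
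\item[(a)] $\mu(\A{1})\le\mu_0$;
\item[(b)] $\A{1}$ has rank $r$;
\item[(c)] all entries of $\A{3},\dots,\A{d}$ are nonzero.
\end{itemize}
Let $\nu=1$ if $\A{2}$ is known to have no zero entries, and $\nu=r$ otherwise. Put $n=\max_kn_k$. With probability at least $1-\delta$, Algorithm~\ref{alg:adapt} (Appendix~\ref{app:adapt}) returns an exact tensor train representation of $\T$ in polynomial time, using at most
\[r\sum_{k=1}^dn_k+O\big(\nu\mu_0r\log(r/\delta)\,(n+dr+r^2)\big)\]
samples.
\end{theorem}

For $\nu=1$ and $n\ge\max\{r^2,\mu_0r\lambda\}$, the bound is $O(\mu_0rn\lambda+dnr)$. This is the best case $s=2$ of \cite[Theorem 3]{deli}, now without Jennrich's conditions. The gain is in the class of tensors covered. When the assumptions of \cite{deli} hold with small $s$, their adaptive count can be smaller than ours. Our output is a tensor train, and the CP-decomposition need not be unique in this class.

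\section{General Results}\label{sec:general}

We return to nonadaptive sampling. We now allow zeros, and the Kruskal rank condition becomes optional.

\begin{theorem}\label{thm:general}
Assume that
\begin{itemize}
\item[(a)] $\mu(\A{1}),\mu(\A{2})\le\mu_0$;
\item[(b)] $\A{1}$ and $\A{2}$ have rank $r$;
\item[(c)] for $k\ge3$, each $a^{(k)}_\ell$ has at most $zn_k$ zeros, where $0\le z<1$.
\end{itemize}
Put $q=1-z$ and $\sigma=\bar n$. If \eqref{eq:K} holds, one may instead take $\sigma=n_3/(n_3-s+1)\le s$. Then Algorithm~\ref{alg:general} (Appendix~\ref{app:general}) returns an $r$-term CP-decomposition of $\T$ with probability at least $1-\delta$, using
\[O\Big(q^{3-d}\Big[\min\{\sigma,q^{-1}\}\,\mu_0r(n_1+n_2)\lambda+\mu_0^2r^2\big(n_++\bar n\log(r\bar n/\delta)+\sigma\lambda\log r\big)\Big]\Big)\]
nonadaptive samples. Its running time is polynomial in this bound.
\end{theorem}

For equal sides, $z\le1/2$, $s\le n/2$ and $\delta\le1/n$, the bound is
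\begin{equation}\label{eq:rate}
O\big((1-z)^{3-d}\mu_0^2r^2n\,(d+\log(r/\delta))\big).
\end{equation}
By comparison, \cite[Theorem 6]{deli} multiplies \eqref{eq:old} by a repetition count, which has order $q^{3-d}\log(dr/\delta)$ when $q^{d-3}\le1/2$. At $\delta=1/n$, we therefore replace $d\log n\log(dn)$ by $d+\log n$. With no Kruskal rank condition at all, the only change to \eqref{eq:rate} is that $\log(r/\delta)$ is multiplied by $\log r$.

\section{Lower Bounds}\label{sec:lower}

In this section all sides equal $n$. Algorithms may be randomized and have unlimited running time.

\begin{theorem}\label{thm:lower}
Let $\mu_0\ge8$, $\delta\le1/100$ and $n\ge8\mu_0r\lambda$. Let $0\le z\le1/2$ with $zn$ an integer, and if $z>0$ assume also $n\ge32\lambda^3$. Suppose a nonadaptive algorithm uses at most $N$ samples and completes, with probability at least $1-\delta$, each tensor satisfying the assumptions of Theorem~\ref{thm:general} and \eqref{eq:K} with $s=2$. Then, for an absolute constant $c>0$,
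\[N\ge c\,(1-z)^{3-d}\mu_0^2r^2n\,(d+\log(r/\delta)).\]
\end{theorem}

In this range, Theorem~\ref{thm:main} and \eqref{eq:rate} are thus optimal up to absolute constants, even when $s=2$. We do not know whether the additional logarithms in Theorem~\ref{thm:general} are necessary outside the regime of \eqref{eq:rate}.

\begin{theorem}\label{thm:lower2}
Let $\mu_0\ge8$, $r\ge4$ and $n\ge\mu_0r$. Consider algorithms that complete each tensor of Theorem~\ref{thm:adapt} with probability at least $1/2$.
\begin{itemize}
\item[(i)] If $\A{2}$ has no zeros, $\Omega(dnr+\mu_0r(n+r^2))$ samples are necessary.
\item[(ii)] If $\A{2}$ may have zeros, $\Omega(\mu_0r^2n)$ samples are necessary.
\item[(iii)] In either case, nonadaptive algorithms need at least $\frac12n^{\min\{d-1,\lfloor\log_2r\rfloor\}}$ samples.
\end{itemize}
\end{theorem}

Since $\mu_0dr^2\le dnr$ here, (i) shows that Theorem~\ref{thm:adapt} with $\nu=1$ is optimal up to a factor $O(\lambda)$. By (ii), the factor $\nu$ multiplying $n$ cannot be removed. By (iii), the rank condition on $\A{2}$ cannot simply be dropped for nonadaptive sampling as it was for adaptive sampling.

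\appendix
\section{Full Algorithms and Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Learning the matrices $M_g$}
By (d), $\T_\one=\A{1}\Delta(\A{2})^T$ with $\Delta$ invertible. By Lemmas~\ref{lem:spread} and~\ref{lem:kernel}, the rows of $\A{2}$ indexed by the sampled columns have rank $r$ with probability at least $1-\eta$. In that case the sampled columns span $U_1$. The same argument applies to $U_2$. Since $U_1\otimes U_2$ has dimension $r^2$, the same lemmas show that $\Lambda_0$ is determining with probability at least $1-\eta$.

On these three events, line 6 is correct. By (c) and (d), the words $(j,1,\dots,1)$ form a separating set. Lemma~\ref{lem:jennrich} therefore gives the matrices $M_g$.

\subsubsection{Learning the remaining modes by peeling}
Number the classes as in Lemma~\ref{lem:order}, and fix $g$. Call $t\ge1$ \emph{good} if $\Lambda_t$ isolates $g$ in $\{g,\dots,p\}$. These events have probability at least $1/2$, and are independent of each other and of the sets $S_t$.

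View $S_t\cap D_j$ as a uniform vector in $\F_2^{D_j}$. For a fixed nonzero linear form on this space, the probability that $t$ is good and the form is nonzero at $S_t\cap D_j$ is at least $1/4$. By a union bound over forms, the vectors with good $t\le L_j$ fail to span with probability at most
\[2^{|D_j|}e^{-L_j/4}\le(2e^{-3/2})^{|D_j|}\,\eta/r\le2^{-|D_j|}\,\eta/r.\]
This event depends on $j$ only through $D_j$. The sets $D_j$ are nonempty and nested, so distinct ones have distinct sizes. Hence spanning holds for all $j$ with probability at least $1-\eta/r$.

Suppose it does. Writing $e_{k,j}$ for the $j$-th unit vector in the block of mode $k$, we have
\[\iota(w(S_t,j))-\iota(\one)=\sum_{k\in S_t\cap D_j}(e_{k,j}-e_{k,1}).\]
So $\iota(\one)$ and the vectors $\iota(w(S_t,j))$ with good $t\le L_j$ span every $e_{k,j}-e_{k,1}$ over $\F_2$. Every index of every mode occurs in one of these words, and $\psi_g$ has no zeros. Thus (C1) and (C2) hold. The word $\one$ may be included because the determining batch $\Lambda_0$ isolates every class. If spanning holds for every $g$, Algorithm~\ref{alg:peel} succeeds by Lemma~\ref{lem:order}.

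\subsubsection{Putting it all together}
The failure probability is at most $3\eta+p\eta/r\le\delta$. The output has $\sum_g\rank M_g=r$ terms. Lines 1 and 2 use $O(\mu_0r(n_1+n_2)\lambda+\kappa n_3\lambda)$ samples. Since $\sum_j|D_j|\le n_+$, line 5 uses at most $\lceil2\kappa\rceil\sum_jL_j=O(\kappa(n_++\bar n\lambda))$. The decoder needs one eigendecomposition and at most $r$ rounds of peeling, each solving polynomially many linear systems of polynomial size. \qed

\subsection{Nonadaptive Sampling with Zeros: Proof of Theorem~\ref{thm:general}}\label{app:general}

Put $\gamma=q^{d-3}/\sigma$ and $\beta=\max\{\gamma,q^{d-2}\}$. All draws below are independent.

\begin{algorithm}[H]
\caption{Nonadaptive completion in the general case}\label{alg:general}
\begin{algorithmic}[1]
\State Sample $\lceil\beta^{-1}\mu_0r\log(r/\eta)\rceil$ uniform mode-$1$ fibers, and as many mode-$2$ fibers.
\State Draw $\lceil4\gamma^{-1}\log(2r^2/\eta)\rceil$ uniform words. Sample each slice on its own batch of size $\lceil\kappa\log(2r^2)\rceil$.
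\State Draw $\lceil24q^{3-d}(n_++\bar n\log(rn_+/\eta))\rceil$ uniform words. Sample each slice on its own batch of size $\lceil2\kappa\rceil$.
\State Take $U_1,U_2$ to be the spans of the fibers. Complete the slices from line 2 whose batches are determining.
\State Apply Jennrich's algorithm to these slices, and then Algorithm~\ref{alg:peel} to the samples from line 3.
\end{algorithmic}
\end{algorithm}

\subsubsection{Finding a separating set}
We claim that every nonzero $f\in\spn(\chi_\ell,\chi_{\ell'})$ is nonzero on at least a $\gamma$ fraction of words. If $f$ is a multiple of one of the two functions, say $\chi_\ell$, put $k=3$. Otherwise both coefficients of $f$ are nonzero, and $a^{(k)}_\ell,a^{(k)}_{\ell'}$ are independent for some $k\ge3$. Under \eqref{eq:K} we take $k=3$ in this case too.

With probability at least $q^{d-3}$, the other $d-3$ coordinates of a uniform word lie in the supports of the $\ell$-th factors. As a function of $w_k$, $f$ is then a nonzero vector in $\spn(a^{(k)}_\ell,a^{(k)}_{\ell'})$. At least a $1/\bar n$ fraction of its entries are nonzero, and under \eqref{eq:K} it has at most $s-1$ zeros. This proves the claim.

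By Lemmas~\ref{lem:spread} and~\ref{lem:kernel}, each batch in line 2 is determining with probability at least $1/2$. Consider the functional sending $f$ to $f(w)$ if the batch of $w$ is determining, and to $0$ otherwise. On $\spn(\chi_\ell,\chi_{\ell'})$, which has dimension at most $2$, it satisfies Lemma~\ref{lem:kernel} with $\alpha=4/\gamma$. A union bound over pairs shows that the words with determining batches form a separating set with probability at least $1-\eta$.

\subsubsection{Learning $U_1$ and $U_2$}
By the claim and (c), $\P\{\chi_\ell(w)\ne0\}\ge\beta$ for every $\ell$. The mode-$1$ fiber at $(i,w)$ is $\A{1}v$, where
\[\langle v,y\rangle=\big(\A{2}(\chi(w)*y)\big)_i\qquad\text{for }y\in\R^r.\]
Given a subspace $W\subseteq\R^r$, choose a set $I$ of $\dim W$ coordinates onto which $W$ projects bijectively. Then $\dim(\chi(w)*W)\ge|\{\ell\in I:\chi_\ell(w)\ne0\}|$, and the right side has mean at least $\beta\dim W$. Lemma~\ref{lem:spread} gives $\P\{v\not\perp W\}\ge\beta\dim W/(\mu_0r)$. By Lemma~\ref{lem:kernel}, the sampled fibers span $U_1$ with probability at least $1-\eta$. The argument for $U_2$ is symmetric.

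\subsubsection{Putting it all together}
Outside an event of probability $3\eta$, Lemma~\ref{lem:jennrich} gives the $M_g$. Number the classes as in Lemma~\ref{lem:order}. Each batch in line 3 isolates $g$ in $\{g,\dots,p\}$ with probability at least $1/2$, independently of the words and of the other batches. By Lemma~\ref{lem:random} with $\varepsilon=\eta/r$, the corresponding words certify $\psi_g$ for all $g$ with probability at least $1-\eta$. Algorithm~\ref{alg:peel} then succeeds. The total failure probability is at most $4\eta=\delta$.

The sample bound is the sum of the counts in lines 1--3, using $\bar n\log n_+\le\bar n\log\bar n+n_+$. The running time is bounded as in the proof of Theorem~\ref{thm:main}. \qed

\subsection{Adaptive Sampling: Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

\subsubsection{A common form for both cases}
Put $\alpha=\nu\mu_0r$. Let $k_0=2$ if $\nu=1$, and $k_0=3$ otherwise. In this subsection, words have coordinates $k_0,\dots,d$. For $k\ge k_0$, let $x_{k,j}\in\R^r$ be the $j$-th row of $\A{k}$. It has no zero entries. By moving column scalings into $\A{1}$, we may assume $x_{k,1}=\one$. We reduce the problem to learning
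\[F(w)=Bx(w),\qquad x(w)=x_{k_0,w_{k_0}}*\cdots*x_{d,w_d}.\]
Here the entries of $F(w)$ are entries of $\T$. The unknown matrix $B\in\R^{H\times r}$ has rank $r$ and $H\le\nu n_1$ rows, and its range is $\alpha$-spread in the sense of Appendix~\ref{app:lemmas}.

If $\nu=1$, take $B=\A{1}$ and use Lemma~\ref{lem:spread}.

If $\nu=r$, first sample $\lceil\mu_0r\log(r/\eta)\rceil$ uniform rows of $\T_\one=\A{1}(\A{2})^T$. With probability at least $1-\eta$ the corresponding rows of $\A{1}$ have rank $r$, so the sampled rows span $U_2$. Choose $J\subseteq[n_2]$ with $|J|=\dim U_2\le r$ such that restriction to $J$ is injective on $U_2$. Each mode-$2$ fiber is a known linear function of its entries in $J$. It therefore suffices to learn $F$ for the map
\[By=\mathrm{vec}\big(\A{1}\diag(y)(\A{2}_{J,:})^T\big).\]
No column of $\A{2}_{J,:}$ is zero. Hence $B$ is injective, and $\sum_{j\in J}\dim(\A{2}_{j,:}*W)\ge\dim W$ for every subspace $W\subseteq\R^r$. Applying Lemma~\ref{lem:spread} for each $j\in J$ gives $|\supp BW|\ge n_1\dim W/(\mu_0r)\ge H\dim W/\alpha$, as required.

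\subsubsection{Two subroutines}
\textbf{Read.} This is the column test of \cite{ks,bz}. Draw, once, a list $\Lambda$ of $b=\lceil\alpha\log(r/\eta)\rceil$ uniform coordinates in $[H]$. By Lemma~\ref{lem:kernel}, $B_{\Lambda,:}$ is injective with probability at least $1-\eta$. We condition on this. To read $F(w)$, sample $F(w)_\Lambda$. If it is a combination of the restrictions of the stored vectors, return the same combination of those vectors. Otherwise sample all of $F(w)$ and store it. The answer is always correct. Each call costs $b$ samples, and full vectors cost at most $rH$ over the entire run.

\medskip\noindent\textbf{Train.} Suppose $Bx_{k,j}$ is known for all $j$ in a set $J_k\ni1$, for each $k$. We propagate a basis through the modes, as in \cite{raz,ttcross}. Start with $X_{d+1}=\one\in\R^r$. For $k=d,d-1,\dots,k_0$, let the columns of $X_k$ be a maximal independent subfamily of the products $x_{k,j}*y$, where $j\in J_k$ and $y$ is a column of $X_{k+1}$. Define $G_{k,j}$ by
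\[\diag(x_{k,j})X_{k+1}=X_kG_{k,j}.\]
Since $B$ is injective, both the subfamily and $G_{k,j}$ can be computed from the images $B(x_{k,j}*y)$. By induction each product is $x(w)$ for a known word that equals $1$ in the modes below $k$. Its image is therefore available through Read.

Few of these images need to be read. Injectivity of $B$ gives a single linear map $\Phi$ on an $r^2$-dimensional space, the same for all modes, such that
\[\Phi(By'\otimes By)=B(y'*y).\]
Keep a table of known arguments and values of $\Phi$. Call Read only if $Bx_{k,j}\otimes By$ is outside the span of the tabulated arguments, and then add it to the table. Otherwise use linearity. All executions of Train together make at most $r^2$ calls to Read.

For $y_k=\sum_{j\in J_k}c_{k,j}x_{k,j}$, put $G_k(y_k)=\sum_jc_{k,j}G_{k,j}$. Then
\begin{equation}\label{eq:train}
B(y_{k_0}*\cdots*y_d)=(BX_{k_0})\,G_{k_0}(y_{k_0})\cdots G_d(y_d).
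\end{equation}
It remains to choose the $J_k$ and to expand every $x_{k,j}$ in the vectors indexed by $J_k$. We guess each expansion from at most $r$ samples, and test the guesses for all modes together. A guess $\tilde x_{k,j}$ is stored as its list of coefficients.

\begin{algorithm}[H]
\caption{Adaptive completion with one factor matrix of rank $r$}\label{alg:adapt}
\begin{algorithmic}[1]
\State Perform the reduction above. Set $P=\emptyset$ and $J_k=\{1\}$ for all $k\ge k_0$. Read $F(\one)$.
\For{$j=2,\dots,\max_{k\ge k_0}n_k$}
\For{$k\in D_j=\{k\ge k_0:n_k\ge j\}$}
\State Sample $Bx_{k,j}=F(w(\{k\},j))$ on $P$.
\If{$(Bx_{k,j})_P=\sum_{j'\in J_k}c_{j'}(Bx_{k,j'})_P$ for some $c$}
\State Set $\tilde x_{k,j}=\sum_{j'\in J_k}c_{j'}x_{k,j'}$.
\Else
\State Read $Bx_{k,j}$, add $j$ to $J_k$, and set $\tilde x_{k,j}=x_{k,j}$.
\EndIf
\EndFor
\State Run Train. Draw $2b$ independent uniform pairs $(S,i)$ with $S\subseteq D_j$ and $i\in[H]$.
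\State For each pair, sample $F(w(S,j))_i$ and compare it with entry $i$ of \eqref{eq:train}, where $y_k=\tilde x_{k,j}$ for $k\in S$ and $y_k=\one$ otherwise.
\If{some comparison fails}
\State Read $Bx_{k,j}$ for all $k\in D_j$.
\State Add to $P$ one coordinate at which some $B(x_{k,j}-\tilde x_{k,j})$ is nonzero.
\State Make each guess exact, first adding $j$ to $J_k$ if $x_{k,j}\notin\spn\{x_{k,j'}:j'\in J_k\}$.
\EndIf
\EndFor
\State Run Train. \Return $BX_{k_0}$ and all $G_k(\tilde x_{k,j})$, where $\tilde x_{k,1}=x_{k,1}$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Detecting wrong guesses}
Suppose that in round $j$, the vectors $\tilde x_{k,j}$ and $x_{k,j}$ differ in coordinate $\ell$. Pair each set $S\not\ni k$ with $S\cup\{k\}$. If the guessed and true products over $S$ agree in coordinate $\ell$, their common value is nonzero, so the products over $S\cup\{k\}$ disagree. Thus the products differ for at least half of all $S$. When they differ, their images under $B$ differ in at least $H/\alpha$ coordinates. All comparisons therefore pass with conditional probability at most $(1-\frac1{2\alpha})^{2b}\le\eta/r$.

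Every guess satisfies $B_{P,:}(x_{k,j}-\tilde x_{k,j})=0$ when it is made. Hence each addition to $P$ increases the rank of $B_{P,:}$. After $r$ additions, no guess can be wrong. So if any round with a wrong guess goes undetected, one of the first $r$ such rounds does. This has probability at most $\eta$. Otherwise all final guesses are exact, and \eqref{eq:train} represents $F$ as a tensor train. When $\nu=r$, extending mode $2$ from $J$ and factoring the first core gives a tensor train for $\T$.

\subsubsection{Putting it all together}
The failure probability is at most $3\eta\le\delta$. The vectors indexed by $J_k$ remain independent, so $|J_k|\le r$. Also $|P|\le r$, so at most $r$ rounds have a failed comparison. There are therefore at most $1+r^2+2dr$ calls to Read. Besides the $O(\mu_0r\lambda n_2)$ samples in the reduction, the algorithm uses at most
\[r\sum_{k\ge k_0}n_k+2bn+b(1+r^2+2dr)+rH\]
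samples, which gives the stated bound. The computation consists of polynomially many linear algebra steps of polynomial size. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{The hard tensors}
We use block structure, as in the matrix lower bound of \cite{ct}. Put $q=1-z$ and $h=\lceil n/(\mu_0r)\rceil\le2n/(\mu_0r)$. The columns of $\A{1}$ are indicators of disjoint sets, and so are those of $\A{2}$. The matrix $\A{3}$ has full support. The nonzero entries of $\A{3},\dots,\A{d}$ are exponentials of independent standard Gaussians.

Call the supports \emph{valid} if they have size at least $h$ in modes $1,2$ and at least $qn$ in modes $4,\dots,d$. For valid supports, the first two coherences are at most $n/(rh)\le\mu_0$, and all assumptions of the theorem hold almost surely.

We choose the supports independently of the sample set and reveal them to the algorithm. The $r$ terms of $\T$ have disjoint supports, so the logarithm of each nonzero entry is a linear form in the Gaussians. If one of these forms is outside the span of the observed forms, its conditional law has no atoms. The algorithm then fails almost surely.

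\subsubsection{The term $d$}
Choose the supports uniformly with sizes exactly $h$ and $qn$, which is possible since $rh\le n$. The forms belonging to the first term span a space of dimension $n+(d-3)(qn-1)\ge dn/12$. Success requires at least that many samples in the support of this term. Each sample lies there with probability $(h/n)^2q^{d-3}\le4q^{d-3}/\kappa$. Markov's inequality gives
\[N\ge(1-\delta)\,q^{3-d}\kappa dn/48.\]
This proves the theorem when $d\ge\lambda$.

\subsubsection{The term $\log(r/\delta)$}
Now let $d\le\lambda$. Fix disjoint sets $Z_1,\dots,Z_r\subseteq[n]$ of size $\lfloor n/r\rfloor$. Draw a uniform shift $t$ modulo $r$ and a uniform $j\in[n]$. Form the supports of $a^{(1)}_\ell$ and $a^{(2)}_\ell$ by keeping each element of $Z_\ell$ and $Z_{\ell+t}$, respectively, with probability $4/\mu_0$. In modes $k\ge4$, keep each index with probability $q'=\min\{1,q(1+1/d)\}$. All these choices are independent.

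A binomial variable satisfies $\P\{X<(1-\epsilon)\E X\}\le e^{-\epsilon^2\E X/2}$. So a support in mode $1$ or $2$ is too small with probability at most $e^{-n/(4\mu_0r)}\le e^{-2\lambda}$. In modes $k\ge4$, a support can be too small only if $q'<1$. Then $z>0$, and the probability is at most $e^{-n/(4(d+1)^2)}\le e^{-2\lambda}$. Thus the supports are invalid with probability at most $dre^{-2\lambda}\le\delta$.

Let $N_\ell$ count the samples whose first three indices lie in $Z_\ell\times Z_{\ell+t}\times\{j\}$. Since $\E\sum_\ell N_\ell\le N/(nr)$, with probability at least $1/2$ we have $\frac1r\sum_\ell N_\ell\le2N/(nr^2)$. Condition on a sample set, $t$ and $j$ for which this holds. Each of the $N_\ell$ samples lies in the support of term $\ell$ with probability
\[\tau=(4/\mu_0)^2(q')^{d-3}\le\min\{1/4,\ 16e\,q^{d-3}/\mu_0^2\}.\]
Harris's inequality \cite{harris} states that decreasing events of independent Bernoulli variables are positively correlated. So all $N_\ell$ samples miss term $\ell$ with probability at least $(1-\tau)^{N_\ell}\ge e^{-2\tau N_\ell}$. These events are independent over $\ell$.

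Suppose $N\le nr^2\lambda/(8\tau)$. By convexity, $\sum_\ell e^{-2\tau N_\ell}\ge re^{-\lambda/2}\ge\sqrt\delta$. Removing the conditioning, the supports are valid and some term is missed with probability at least
\[\tfrac12\big(1-e^{-\sqrt\delta}\big)-\delta\ge\sqrt\delta/4-\delta>\delta.\]
On this event, $\T$ depends on some $\A{3}_{j,\ell}$ that affects no observation, so the algorithm fails. This contradicts its guarantee. Hence $N>nr^2\lambda/(8\tau)\ge q^{3-d}\kappa n\lambda/(128e)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower2}}

The set $[n]$ contains at least $\lfloor\mu_0r/2\rfloor\ge r+\mu_0r/4$ disjoint blocks of size $\lceil n/(\mu_0r)\rceil$. Fix such a collection. For distinct blocks $E_\ell$, consider $\T=\sum_{\ell=1}^r\one_{E_\ell}\circ f_\ell$, where the $f_\ell$ are linearly independent tensors of order $d-1$. If their span has a basis of entrywise positive rank one tensors, then $\T$ satisfies Theorem~\ref{thm:adapt} with $\nu=1$. Indeed, passing to this basis multiplies $[\one_{E_1}\cdots\one_{E_r}]$ by an invertible matrix, which preserves rank and coherence.

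Whenever we list fewer than $r$ tensors below, we add fixed generic positive rank one tensors. This preserves independence in each of the finitely many configurations. Unlisted modes carry the factor $\one$.

\medskip\noindent\textbf{The term $dnr$.} Take rank one $f_\ell$ whose factor entries are exponentials of independent Gaussians. The logarithms of the nonzero entries of $\T$ then have a nondegenerate Gaussian law on a space of dimension $r(1+(d-1)(n-1))$. Fix the algorithm's random choices and a set $\Omega$ of fewer entries than this. On the event that exactly $\Omega$ is queried, the output is a function of $\T|_\Omega$, so success has probability zero. There are only finitely many such sets.

\medskip\noindent\textbf{The other terms in (i) and (ii).} Fix the first $r-1$ summands. Let $E_r$ be a uniform unused block, and let $f_r=\xi f$, where $\xi$ is Gaussian and $f$ is uniform in a family $\mathcal F$ with disjoint supports. Until a sample hits the last summand, the answers do not depend on $(E_r,f,\xi)$. Without a hit, the algorithm fails almost surely. So it needs at least $|\mathcal F|\mu_0r/8$ samples. With $u=\lfloor r/2\rfloor-1$, we use three choices:
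\[\begin{array}{l|l|l}
\text{fixed tensors}&\mathcal F&|\mathcal F|\\\hline
\one\circ\one&\{\one\circ e_j:j\le n\}&n\\
\one\circ\one,\ e_i\circ\one,\ \one\circ e_j\quad(i,j\le u)&\{e_i\circ e_j:i,j\le u\}&u^2\\
e_i\circ\one\quad(i<r)&\{e_i\circ e_j:i<r,\ j\le n\}&(r-1)n
\end{array}\]
In the first two rows, replacing each unit vector $e$ by $\one+e$ gives a positive basis of the same span. This proves (i). In the third row, make this replacement in mode $3$ only. Zeros then remain only in the first two factor matrices, which proves (ii).

\medskip\noindent\textbf{Part (iii).} We adapt the standard example showing that logarithmic rank concentration \cite{ass} is tight. Let $t=\min\{d-1,\lfloor\log_2r\rfloor\}$, and draw $j_2,\dots,j_{t+1}\in[n]$ uniformly. For each $S\subseteq\{2,\dots,t+1\}$, take the rank one tensor with factor $e_{j_k}$ in modes $k\in S$ and $\one$ elsewhere. Multiply the tensor for the full set by a Gaussian $\xi$. Replacing $e_{j_k}$ by $\one+e_{j_k}$ again gives a positive basis. Only entries with $i_k=j_k$ for all $2\le k\le t+1$ depend on $\xi$. A nonadaptive set of $N$ samples contains such an entry with probability at most $N/n^t$. \qed

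\section{Misc Lemmas}\label{app:lemmas}

The support of a subspace is the union of the supports of its vectors. Call $U\subseteq\R^H$ \emph{$\alpha$-spread} if $|\supp W|\ge H\dim(W)/\alpha$ for every subspace $W\subseteq U$. The first two lemmas play the roles of the two lemmas in \cite{deli}.

\begin{lemma}\label{lem:spread}
An $r$-dimensional subspace of coherence at most $\mu_0$ is $\mu_0r$-spread. If $U_1$ and $U_2$ are both such subspaces, then $U_1\otimes U_2$ is $\kappa$-spread, and every $X\in U_1\otimes U_2$ has at least $n_1n_2\rank(X)/\kappa$ nonzero entries.
\end{lemma}

\begin{proof}
For $W\subseteq U$,
\[\dim W=\sum_{i\in\supp W}\|\mathrm{proj}_We_i\|_2^2\le|\supp W|\max_i\|\mathrm{proj}_Ue_i\|_2^2.\]
This gives the first claim. It also gives the second, because the projector onto $U_1\otimes U_2$ is the Kronecker product of the two projectors. Finally, the first claim applied to the column space of $X$ shows that $X$ has at least $n_1\rank(X)/(\mu_0r)$ nonzero rows. Each lies in $U_2$, and so has at least $n_2/(\mu_0r)$ nonzero entries.
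\end{proof}

\begin{lemma}\label{lem:kernel}
Let $f$ be a random linear functional on an $m$-dimensional space, with $\P\{f|_W\ne0\}\ge\dim(W)/\alpha$ for every subspace $W$. Then $b$ independent copies of $f$ have a nonzero common kernel with probability at most $me^{-b/\alpha}$. In particular, this holds for uniform coordinates on an $\alpha$-spread space.
\end{lemma}

\begin{proof}
Let $W_i$ be the common kernel of the first $i$ copies. Then $\E[\dim W_i\mid W_{i-1}]\le(1-1/\alpha)\dim W_{i-1}$. Hence $\P\{W_b\ne0\}\le\E\dim W_b\le me^{-b/\alpha}$.
\end{proof}

\begin{lemma}\label{lem:jennrich}
If $\A{1},\A{2}$ have rank $r$ and $E$ is separating, Jennrich's algorithm almost surely returns nonzero multiples of $M_1,\dots,M_p$.
\end{lemma}

\begin{proof}
We have $X_u=\A{1}\Delta_u(\A{2})^T$, where $\Delta_u$ is diagonal with entries $c_\ell\langle u,\psi_g|_E\rangle$ for $\ell\in C_g$, and likewise for $v$. The vectors $\psi_g|_E$ are nonzero and pairwise independent. So, almost surely, $\Delta_v$ is invertible and the $p$ ratios $\langle u,\psi_g|_E\rangle/\langle v,\psi_g|_E\rangle$ are distinct and nonzero. They are the nonzero eigenvalues of
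\[X_uX_v^\dagger=\A{1}\Delta_u\Delta_v^{-1}(\A{1})^\dagger.\]
The spectral projectors are $\Pi_g=\A{1}\diag(\one_{C_g})(\A{1})^\dagger$, and $\Pi_gX_v=\langle v,\psi_g|_E\rangle M_g$.
\end{proof}

The next lemma is the method of \cite{gl}, with a check on the support added.

\begin{lemma}\label{lem:rankone}
If $E$ certifies a rank one tensor $\psi$, then factors of $\psi$ can be computed from $\psi|_E$ in polynomial time, and every superset of $E$ also certifies $\psi$.
\end{lemma}

\begin{proof}
Let $Q=\prod_kQ_k$ be the support of $\psi$. Clearly $\widehat Q_k\subseteq Q_k$. If $j\in Q_k$, the word given by (C2) lies in $Q$, so $j\in\widehat Q_k$. Thus $\widehat Q_k=Q_k$.

Over any field, $\iota(Q)$ has rank $1+\sum_k(|Q_k|-1)$: a basis consists of one vector $\iota(w)$ and the differences $e_{k,j}-e_{k,w_k}$ for $j\in Q_k\setminus\{w_k\}$. The real rank of a $0/1$ matrix is at least its rank over $\F_2$. So by (C1), $\iota(E^*)$ spans $\iota(Q)$ over both fields.

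On $Q$, the sign bit of $\psi(w)$ is an $\F_2$-linear form in $\iota(w)$, and $\log|\psi(w)|$ is a real linear form in $\iota(w)$. Any forms fitting the data on $E^*$ are therefore correct on all of $Q$. Their coefficients give the signs and log-magnitudes of factors of $\psi$. A superset of $E$ has the same sets $\widehat Q_k$ and the same maximal rank, so it also certifies $\psi$.
\end{proof}

The following lemma is the key to the nonadaptive results. Its telescoping argument is modeled on the area theorem for erasure channels \cite{akt}.

\begin{lemma}\label{lem:order}
Assume (a) and (b) of Theorem~\ref{thm:main}. The classes can be numbered, independently of the samples, so that for each $g$ a batch of size $\lceil2\kappa\rceil$ isolates $g$ in $\{g,\dots,p\}$ with probability at least $1/2$. Moreover, suppose that for every $g$ the input words with a batch isolating $g$ in $\{g,\dots,p\}$ certify $\psi_g$. Then Algorithm~\ref{alg:peel} succeeds.
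\end{lemma}

\begin{proof}
Fix a nonempty $R\subseteq[p]$, and let $b=\lceil2\kappa\rceil$. Let $W_i$ be the space of $y\in\R^R$ for which $\sum_gy_gM_g$ vanishes on the first $i$ positions of the batch. The batch isolates $g$ in $R$ exactly when $g\notin\supp W_b$.

A generic $y\in W_{i-1}$ has $\supp y=\supp W_{i-1}$. By (b) and \eqref{eq:group}, the matrix $\sum_gy_gM_g$ has rank at least $|\supp y|$. By Lemma~\ref{lem:spread}, it is nonzero at the next position with probability at least $|\supp W_{i-1}|/\kappa$, and then the dimension drops. Since the spaces decrease,
\[|R|\ge\sum_{i=1}^b\E[\dim W_{i-1}-\dim W_i]\ge\frac b\kappa\,\E|\supp W_b|\ge2\sum_{g\in R}\P\{g\in\supp W_b\}.\]
So some $g\in R$ is isolated in $R$ with probability at least $1/2$. Start from $R=[p]$, remove such a class, and repeat. This gives the numbering.

For the second claim, every value and factor computed by Algorithm~\ref{alg:peel} is correct, by induction and Lemma~\ref{lem:rankone}. At any stage, let $g=\min R$. Then $R\subseteq\{g,\dots,p\}$, so a batch isolating $g$ in $\{g,\dots,p\}$ also isolates it in $R$. By Lemma~\ref{lem:rankone}, $E_g$ certifies $\psi_g$. The algorithm thus never reports failure, although it does not know the numbering.
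\end{proof}

\begin{lemma}\label{lem:random}
Let $\psi$ be a rank one tensor on the words, with support $Q=\prod_kQ_k$ and $|Q_k|\ge qn_k>0$. Let $0<\varepsilon\le1/4$, and draw
\[L\ge24q^{3-d}\big(n_++\bar n\log(n_+/\varepsilon)\big)\]
independent uniform words. Keep each with probability at least $1/2$, independently of the words and of the other choices. The kept words certify $\psi$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Fix $k$ and $j$. With probability at least $q^{d-3}/(2\bar n)$, a draw is kept, has $w_k=j$, and has $w_{k'}\in Q_{k'}$ for all $k'\ne k$. Such a draw exists for every $(k,j)$, except with probability $n_+(\varepsilon/n_+)^{12}\le\varepsilon^{12}$. In that case $\widehat Q_k=Q_k$ for all $k$, and (C2) holds.

For (C1), put $m_k=|Q_k|$, $m=\max_km_k$, $m_+=\sum_km_k$ and $\theta=\frac L2\prod_k(m_k/n_k)$. Since $m_k\le2\theta q^{3-d}n_k/L$ for every $k$,
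\[\theta\ge12m_+\qquad\text{and}\qquad\theta\ge12m\log(n_+/\varepsilon).\]
Suppose the vectors $\iota(w)$ of the kept words in $Q$ do not span $\iota(Q)$ over $\F_2$. Then these words are all zeros of a nonzero function on $Q$ of the form
\[f(w)=c+\sum_k\one\{w_k\in Y_k\}\pmod 2,\qquad Y_k\subseteq Q_k.\]
By taking complements and changing $c$, we may assume $|Y_k|\le m_k/2$. Let $t=\sum_k|Y_k|$, and let $\rho_f$ be the fraction of $Q$ on which $f=1$. If $t=0$, then $\rho_f=1$. Otherwise,
\[\rho_f\ge\frac12\Big(1-\prod_k\big(1-2|Y_k|/m_k\big)\Big)\ge\frac{1-e^{-2t/m}}2\ge\frac{\min\{1,t/m\}}3.\]
A fixed $f$ vanishes on all kept words in $Q$ with probability at most $e^{-\theta\rho_f}$. There are at most $2n_+^t$ functions with a given $t$, and at most $2^{m_++1}$ in total. Treating $1\le t\le m$ separately from the other values, spanning fails with probability at most
\[\sum_{t=1}^m2n_+^te^{-\theta t/(3m)}+2^{m_++1}e^{-\theta/3}\le4\varepsilon^4+\varepsilon^2.\]
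Here we used $\theta/3\ge2m_++2\log(1/\varepsilon)$. Finally, $\varepsilon^{12}+4\varepsilon^4+\varepsilon^2\le\varepsilon$.
\end{proof}

\end{document}
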